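# Foreseeable Reversals of Doxastic Oughts

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the deontic stit logic of Ramírez Abarca and Broersen, an agent doxastically ought to do what maximizes expected utility conditional on her own action. She may therefore know in advance that a piece of true information will reverse her obligation, whatever it says. We ask how often, and by what margins, this can be repeated. For finite models with values in $[0,1]$ and obligations that alternate between two options, we give one inequality that is necessary and sufficient for a prescribed sequence of margins. Its only other parameter is an odds ratio $\Gamma$, which bounds the dependence of the agent's beliefs on her action. For an even number $n$ of reversals with common margin $\delta$, it reads
$$n\le \frac{1-\delta}{2\delta}\cdot\frac{\Gamma^{1/4}-1}{\Gamma^{1/4}+1}.$$
For any number of options we prove a bound that is exact when $\Gamma$ is unrestricted and within a factor of four otherwise. Finally, we consider a fixed two-option problem in which every moment has positive probability. If noisy tests can produce two foreseeable reversals in it, then they can produce arbitrarily many.

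## 1 Introduction

Stit theory derives what an agent ought to do from the values of the histories that her actions leave open. Horty's *objective* ought compares actions by dominance [7], and the *subjective* ought applies dominance across the moments that the agent cannot tell apart [10]. Ramírez Abarca and Broersen [11] added a *doxastic* ought, which selects the actions of greatest expected value. It is meant to explain why an agent who caused harm may nonetheless be excused. Their conclusion proposes to study how such obligations change with learning.

Their running example, taken from the film *The Verdict*, concerns an anesthesiologist who is misled by an error in a patient's chart. Suppose instead that the chart is accurate and that she reads it line by line. Could she know beforehand that the first line will oblige her to withhold the anesthetic, that the second will oblige her to give it, and so on, *whatever the lines say*? If so, whoever decides where she stops reading also decides what she is excused for, without telling a lie or even knowing the contents of the chart.

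The semantics allows this. As in Jeffrey's decision theory [8], the expected value of an action is computed conditionally on that action, and such comparisons are subject to Simpson's paradox [13, 2]. Section 5 of [11] already contains a doxastic obligation that lapses whichever moment the doctor learns she is at. Arntzenius [1] uses a predictable reversal of preference as an objection to this way of computing expectations. Pearl [9] describes a causal structure that permits successive reversals, and Dai and Wang [5] construct $n$ successive reversals for every $n$. These works show that the phenomenon occurs, but they do not determine how large the reversals can be. Inequalities in the tradition of Cornfield et al. [4, 6] do relate the size of a reversal to the strength of the dependence behind it, but for a single step.

We determine the size of the phenomenon for any number of steps. For two options, Theorem 1 characterizes the attainable margins exactly, under every bound on the dependence of beliefs on actions. Its one-step case follows from the sharp total variation bound of Cohen and Fausti [3]. To our knowledge the cases with two or more steps are new, also as statements about Simpson's paradox. Theorem 2 gives a bound for any number of options. Theorem 3 shows that in a fixed two-option problem with positive probabilities, the greatest number of reversals obtainable by testing is zero, one, or unbounded.

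Section 2 recalls the semantics. Section 3 defines foreseeable reversals and works through an example. Section 4 proves Theorems 1 and 2, Section 5 proves Theorem 3, and Section 6 concludes.

## 2 Doxastic Oughts in Stit

We use the finite *dcpbt*-models of [11].

**Definition 1 (Models).** A model has a finite set of *moments*, partially ordered without backward branching. *Histories* are maximal chains, and an *index* is a pair $\langle m,h\rangle$ with $m\in h$. A function $\mathbf{Value}$ assigns a real number to each history, and a valuation interprets the propositional letters. Each agent $\alpha$ has the following.

- At each moment, a partition of the histories through it into *choices*. Histories that share a later moment lie in the same choice. Any selection of one choice per agent has nonempty intersection.
- An equivalence relation $\sim_\alpha$ on indices, whose classes are *information sets*. Each choice of $\alpha$ lies within one information set (OAC). Two information sets that meet a common moment meet exactly the same moments (Unif-H).
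- A conditional probability function $\mu_\alpha$. For each nonempty set $Y$ of indices, $\mu_\alpha(\cdot\mid Y)$ is a probability measure concentrated on $Y$. Whenever $Y\cap Z\ne\emptyset$, we have $\mu_\alpha(X\cap Y\mid Z)=\mu_\alpha(X\mid Y\cap Z)\,\mu_\alpha(Y\mid Z)$.

Conditioning on sets of probability zero is thus defined. We exclude the degenerate case $\mu_\alpha(\cdot\mid Y)\equiv1$ for nonempty $Y$, as the weak consistency axiom of [11] requires. A positive affine change of $\mathbf{Value}$ affects no obligation, so we assume throughout that **all values lie in $[0,1]$**.

Fix an agent $\alpha$, and let $\Omega$ be the set of moments met by one of her information sets. We call the information sets that meet $\Omega$ her *options*. By (Unif-H), every option meets every moment of $\Omega$ and no other moment. For an option $\pi$ and a nonempty $E\subseteq\Omega$, let $\pi_E$ be the set of indices of $\pi$ whose moment is in $E$. Put
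$$P_\pi(E)=\mu_\alpha(\pi_E\mid\pi),\qquad
EU(\pi\mid E)=\sum_{\langle m,h\rangle\in\pi_E}\mu_\alpha(\{\langle m,h\rangle\}\mid\pi_E)\,\mathbf{Value}(h).$$

The number $EU(\pi\mid\Omega)$ is the expected deontic utility that [11] assigns to the choices contained in $\pi$. Here we read their probability of a history as the probability of the corresponding index. The doxastic ought $\odot_{\mathcal B}[\alpha]\varphi$ holds on $\Omega$ iff $\varphi$ holds throughout every option that maximizes this number.

If $E$ is partitioned into sets $E_i$, the multiplication rule gives
$$EU(\pi\mid E)=\sum_i\mu_\alpha(\pi_{E_i}\mid\pi_E)\,EU(\pi\mid E_i).\tag{1}$$
The weights in (1) may depend on $\pi$. This is what makes reversals possible.

**Remark 1 (Tables).** A *table* consists of a finite set $\Omega$ and, for each of finitely many options $\pi$, a strictly positive distribution $P_\pi$ on $\Omega$ and a function $v_\pi:\Omega\to[0,1]$.

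Every table comes from a model. Take a root whose immediate successors are the elements of $\Omega$. Give each $m\in\Omega$ one terminal successor per option $\pi$, and give the resulting history the value $v_\pi(m)$. Let $\alpha$ choose among these histories at $m$, and make all other choice partitions trivial. The information sets of $\alpha$ on $\Omega$ are the options. Every other information set, of any agent, consists of all indices of one moment. Finally, derive the conditional probabilities from a strictly positive measure that is proportional to $P_\pi$ on each option $\pi$.

## 3 Introducing Foreseeable Reversals

Learning can be described without extending the language. Given a model $\mathcal M$ and a partition $\mathcal F$ of $\Omega$, let $\mathcal M^{\mathcal F}$ be obtained by splitting each option $\pi$ into the information sets $\pi_E$, for $E\in\mathcal F$. This is again a model. In it, $\alpha$ knows which cell $E$ she is in, and her doxastic obligations there are determined by $EU(\cdot\mid E)$.

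**Definition 2 (Foreseeable reversals).** An *inquiry* is a sequence $\mathcal F_0=\{\Omega\},\mathcal F_1,\dots,\mathcal F_n$ of partitions of $\Omega$, each refining the previous one. The *children* of a cell of $\mathcal F_k$ are the cells of $\mathcal F_{k+1}$ contained in it.

The inquiry has *$n$ foreseeable reversals with margins* $\delta_0,\dots,\delta_n>0$ if there are options $\pi_0,\dots,\pi_n$, with $\pi_{k-1}\ne\pi_k$, such that
$$EU(\pi_k\mid E)\ge EU(\pi\mid E)+\delta_k\qquad\text{for all }k,\text{ all }E\in\mathcal F_k\text{ and all }\pi\ne\pi_k .$$
It is *alternating* if only two options occur among the $\pi_k$.

Suppose that the inquiry is alternating and that the letter $a$ holds exactly on $\pi_0$. Then $\odot_{\mathcal B}[\alpha]a$ holds throughout $\Omega$ in $\mathcal M^{\mathcal F_k}$ for even $k$, and $\odot_{\mathcal B}[\alpha]\neg a$ does so for odd $k$. The obligation depends only on how far the inquiry has gone.

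**Definition 3 (Dependence).** The *dependence* of $\alpha$'s beliefs on her action is the least $\Gamma\ge1$ such that
$$P_\pi(m)\,P_{\pi'}(m')\le\Gamma\,P_\pi(m')\,P_{\pi'}(m)$$
for all options $\pi,\pi'$ and all $m,m'\in\Omega$. It is $\infty$ if there is no such number.

Thus a change of action multiplies her odds between any two moments by at most $\Gamma$. This is the kind of sensitivity parameter used by Rosenbaum [12]. Its logarithm is the largest Hilbert projective distance between two of the $P_\pi$ (see [3]). Dependence $1$ means that all the $P_\pi$ coincide.

**Remark 2.** If the dependence is finite, all the $P_\pi$ have the same null moments. We then ignore null cells, which have weight zero in (1) whenever $E$ is not null. On the remaining cells the weights in (1) are $P_\pi(E_i)/P_\pi(E)$.

### 3.1 Example

We measure value in units of $1/9$. The patient may or may not have each of two favorable conditions, recorded as $c_1,c_2\in\{0,1\}$ on the two lines of the chart. Each condition contributes $4$ units, and giving the anesthetic contributes $1$ more.

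The doctor treats the two conditions as independent given her action, but regards her action as evidence about them. If she gives the anesthetic, their probabilities are $3/4$ and $1/4$. If she withholds it, they are $1/4$ and $3/4$. Her expected values are as follows.

| She has read | Give | Withhold |
|---|---|---|
| nothing | $5$ | $4$ |
| the first line | $4c_1+2$ | $4c_1+3$ |
| both lines | $4c_1+4c_2+1$ | $4c_1+4c_2$ |

There are two foreseeable reversals, and every margin is $1/9$. Objectively and subjectively, she ought to give the anesthetic at all three stages. Yet after the first line she is certain to have a doxastic obligation to withhold it.

The likelihood ratio between her two options ranges from $1/9$ to $9$, so the dependence is $81$. We shall see that no alternating inquiry attains these margins with less.

## 4 Characterization of the Margins

Given margins $\delta_0,\dots,\delta_n$, call $t_k=\delta_{k-1}+\delta_k$ the $k$th *swing*. In an alternating inquiry the swings favor the two options in turn, with totals
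$$T=t_n+t_{n-2}+\cdots,\qquad T'=t_{n-1}+t_{n-3}+\cdots .$$
Quotients involving $\Gamma=\infty$ are understood as limits.

**Theorem 1 (Two options).** *Let $n\ge1$, let $\delta_0,\dots,\delta_n>0$, let $\Gamma\in[1,\infty]$, and put $\theta=(\sqrt\Gamma-1)/(\sqrt\Gamma+1)$. Some model with values in $[0,1]$ and dependence at most $\Gamma$ has an alternating inquiry with these margins if and only if*
$$T+T'+2\sqrt{(1-\theta^2)\,TT'}\ \le\ \theta\,(1-\delta_n).\tag{2}$$
*When (2) holds, the model can be chosen with exactly two options and with one binary report at each stage.*

**Theorem 2 (Any number of options).** *In a model with values in $[0,1]$ and dependence at most $\Gamma$, every inquiry with $n\ge1$ foreseeable reversals satisfies*
$$t_1+\dots+t_n\le\frac{\Gamma-1}{\Gamma+1}\,(1-\delta_n).\tag{3}$$

**Corollary.** *Consider models with values in $[0,1]$.*

1. *For even $n\ge2$, an alternating inquiry with all margins $\delta$ is possible under dependence at most $\Gamma$ iff*
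$$n\le\frac{1-\delta}{2\delta}\cdot\frac{\Gamma^{1/4}-1}{\Gamma^{1/4}+1}.$$
2. *With no restriction on the dependence or the number of options, margins $\delta_0,\dots,\delta_n$ are possible iff $\delta_0+2(\delta_1+\dots+\delta_n)\le1$. Equality requires infinite dependence.*
3. *For any number of options, the condition $\sum t_k\le(1-\delta_n)\tanh(\frac12\ln\Gamma)$ is necessary, and $\sum t_k\le(1-\delta_n)\tanh(\frac18\ln\Gamma)$ is sufficient. These two bounds differ by a factor of at most four.*

*Proof.* For item 1, substitute $T=T'=n\delta$ in (2) and use
$$\frac{\theta}{1+\sqrt{1-\theta^2}}=\frac{\Gamma^{1/4}-1}{\Gamma^{1/4}+1}=\tanh\big(\tfrac18\ln\Gamma\big).$$
For item 2, conditions (2) and (3) coincide at $\Gamma=\infty$, and (3) is strictly stronger for finite $\Gamma$. Item 3 follows from (3), from (2) with $2\sqrt{TT'}\le T+T'$, and from $\tanh 4x\le4\tanh x$ for $x\ge0$. ∎

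In particular, every $\Gamma>1$ permits any number of reversals, provided the margins are small enough. The example attains equality in item 1, with $n=2$, $\delta=1/9$ and $\Gamma=81$.

### 4.1 Proof of Theorem 2

Put $e_k(E)=EU(\pi_k\mid E)$ for $E\in\mathcal F_k$. Let $\overline e_k$ and $\underline e_k$ be its maximum and minimum over the cells. If $\Gamma$ is finite we use only non-null cells, and otherwise all cells. Put
$$\Delta=\overline e_k-\overline e_{k-1},\qquad \Delta'=\underline e_{k-1}-\underline e_k .$$

Fix $E\in\mathcal F_{k-1}$. Let $\mathbb E$ and $\mathbb E'$ denote the averages over its children with the weights in (1) for $\pi_{k-1}$ and $\pi_k$, respectively. The margin conditions give
$$\mathbb E\,e_k\ge e_{k-1}(E)+\delta_k,\qquad \mathbb E'e_k\le e_{k-1}(E)-\delta_{k-1}.\tag{4}$$

Suppose that $\Gamma$ is finite. Sum the inequality of Definition 3 over $m$ in a child and $m'\in E$. This shows that each of the two systems of weights is at most $\Gamma$ times the other. At a cell where $e_{k-1}$ is maximal, (4) therefore gives
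$$\Delta+\delta_{k-1}\le\mathbb E'(\overline e_k-e_k)\le\Gamma\,\mathbb E(\overline e_k-e_k)\le\Gamma(\Delta-\delta_k).$$
At a cell where $e_{k-1}$ is minimal, it gives
$$\Delta'+\delta_k\le\mathbb E(e_k-\underline e_k)\le\Gamma\,\mathbb E'(e_k-\underline e_k)\le\Gamma(\Delta'-\delta_{k-1}).$$
Adding these, we obtain $(\Gamma+1)t_k\le(\Gamma-1)(\Delta+\Delta')$.

If $\Gamma=\infty$, then (4) at the same two cells gives $\Delta\ge\delta_k$ and $\Delta'\ge\delta_{k-1}$. Hence $t_k\le\Delta+\Delta'$.

The quantity $\Delta+\Delta'$ is the increase of the spread $\overline e_k-\underline e_k$ at stage $k$. The spread is $0$ at stage $0$. It is at most $1-\delta_n$ at stage $n$, because $\delta_n\le e_n\le1$. Summing over $k$ proves (3). ∎

### 4.2 Necessity in Theorem 1

The case $\Gamma=\infty$ is covered by Theorem 2, so let $\Gamma$ be finite. Write $\pi=\pi_n$ and $\pi'=\pi_{n-1}$, and put
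$$D(E)=EU(\pi\mid E)-EU(\pi'\mid E),\qquad d_k=(-1)^{n-k}\delta_k .$$
On $\mathcal F_k$ we have $D\ge d_k$ if $n-k$ is even, and $D\le d_k$ if $n-k$ is odd. Let $T_k$ and $T'_k$ be the parts of the sums $T$ and $T'$ with index greater than $k$. Since $d_j-d_{j-1}=(-1)^{n-j}t_j$,
$$T_k-T'_k=\delta_n-d_k.\tag{5}$$

The advantage $D$ of a cell need not lie between the advantages of its children. The idea is to write it, up to an affine change, as the difference of two quantities that are each bounded below by their minimum over the children. These quantities come from the two roots of a quadratic.

**The quadratic.** Put $r_0=(1-\delta_n)/2$. Fix $r>r_0$ and $\gamma>\sqrt\Gamma$, and put $\vartheta=(\gamma-1)/(\gamma+1)$. The largest and smallest of the ratios $P_{\pi'}(m)/P_\pi(m)$ differ by a factor less than $\gamma^2$. So there is $c>0$ with
$$1/\gamma<cP_{\pi'}(E)/P_\pi(E)<\gamma$$
for every non-null $E$. For such $E$, define
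$$W=P_\pi(E)+cP_{\pi'}(E),\qquad p=P_\pi(E)/W,\qquad q=cP_{\pi'}(E)/W,$$
$$x=EU(\pi\mid E)-\delta_n-r_0,\qquad y=EU(\pi'\mid E)-r_0 .$$
Then $p+q=1$, $x<r$, $y>-r$ and $x-y=D(E)-\delta_n$. Define two affine functions of a real variable $s$:
$$\xi_E(s)=q(s-y)-\frac p\gamma(s-x),\qquad \eta_E(s)=\gamma p(s+x)-q(s+y).$$
Their slopes $a=q-p/\gamma$ and $b=\gamma p-q$ are positive.

By (1), each of $Wp$, $Wq$, $Wpx$ and $Wqy$ is additive over disjoint sets of moments. Hence:

> $(\ast)$ The pair $(\xi_E,\eta_E)$ is a convex combination of the corresponding pairs for the children of $E$, with weights $W(E_i)/W(E)$.

Now put
$$\psi_E(s)=s^2-r^2+\xi_E(s)\eta_E(s).$$
Its leading coefficient is
$$\kappa=1+ab=pq\,\frac{(\gamma+1)^2}{\gamma}\le\frac1{1-\vartheta^2},\tag{6}$$
where we used $1=(p+q)^2$ and $pq\le1/4$. Its linear coefficient is
$$a(\gamma px-qy)-b(qy-px/\gamma)=pq(\gamma-1/\gamma)(x-y)=\kappa\vartheta\,(D(E)-\delta_n).\tag{7}$$

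**Lemma 1.** *For every non-null cell $E$ of stage at most $n-1$, the polynomial $\psi_E$ has two roots $-r<\lambda(E)<\rho(E)<r$. The zeros of $\xi_E$ and $\eta_E$ lie strictly between these roots.*

*Proof.* At stage $n$ we have $x\ge y$, so
$$\xi_E(r)\ge a(r-x)>0,\qquad \eta_E(r)\ge b(r+y)>0.$$
At stage $n-1$ we have $x\le y$, so
$$\xi_E(-r)\le-a(r+y)<0,\qquad \eta_E(-r)\le-b(r-x)<0.$$
By $(\ast)$, all four signs hold at every stage up to $n-1$. Thus $\psi_E(\pm r)>0$, and the zeros of $\xi_E$ and $\eta_E$ lie in $(-r,r)$. At those zeros $\psi_E(s)=s^2-r^2<0$. ∎

For these cells, put $\ell(E)=r+\lambda(E)$ and $u(E)=r-\rho(E)$. Both numbers are positive. By (7), the sum of the roots is $\vartheta(\delta_n-D(E))$, that is,
$$\ell(E)-u(E)=\vartheta\,(\delta_n-D(E)).\tag{8}$$

**Lemma 2.** *If $E$ is a non-null cell of stage at most $n-2$, then $u(E)\ge\min_i u(E_i)$ and $\ell(E)\ge\min_i\ell(E_i)$, where $E_i$ ranges over its non-null children.*

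*Proof.* Let $s=\max_i\rho(E_i)$. By Lemma 1, every pair $(\xi_{E_i}(s),\eta_{E_i}(s))$ lies in the convex set
$$\{(\xi,\eta):\ \xi>0,\ \eta>0,\ \xi\eta\ge r^2-s^2\}.$$
By $(\ast)$, so does $(\xi_E(s),\eta_E(s))$. Therefore $\psi_E(s)\ge0$. Moreover, $s$ exceeds the zero of $\xi_E$, so $s>\lambda(E)$. These two facts force $s\ge\rho(E)$.

For $\ell$, take $s=\min_i\lambda(E_i)$ and use the convex set defined by $\xi<0$, $\eta<0$ and $\xi\eta\ge r^2-s^2$. ∎

**Lemma 3.** *For $k\le n-1$, every non-null $E\in\mathcal F_k$ satisfies $\ell(E)\ge\vartheta T_k$ and $u(E)\ge\vartheta T'_k$.*

*Proof.* We use downward induction on $k$.

Suppose that $n-k$ is odd. If $k=n-1$, then $T'_k=0<u(E)$. Otherwise $T'_k=T'_{k+1}$, and Lemma 2 applies. In both cases $u(E)\ge\vartheta T'_k$. Since $D(E)\le d_k$, equations (8) and (5) give
$$\ell(E)\ge\vartheta(T'_k+\delta_n-d_k)=\vartheta T_k.$$

Suppose that $n-k$ is even. Then $T_k=T_{k+1}$, so Lemma 2 gives $\ell(E)\ge\vartheta T_k$. Since $D(E)\ge d_k$, we obtain
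$$u(E)\ge\vartheta(T_k-\delta_n+d_k)=\vartheta T'_k.\qquad∎$$

**The initial cell.** Take $E=\Omega$ and let $s$ be the zero of $\xi_\Omega$. Put $X=r+s$ and $Y=r-s$, both positive. We have
$$XY=-\psi_\Omega(s)=\kappa(s-\lambda)(\rho-s)=\kappa(X-\ell)(Y-u),$$
where the last two factors are positive by Lemma 1. By (6) and Lemma 3,
$$(1-\vartheta^2)XY\le(X-\vartheta T)(Y-\vartheta T'),\tag{9}$$
again with positive factors on the right.

Since $Y-\vartheta T'\le Y$, inequality (9) implies $\vartheta X\ge T$. Symmetrically, it implies $\vartheta Y\ge T'$. Expanding both sides shows that (9) is equivalent to
$$(\vartheta X-T)(\vartheta Y-T')\ge(1-\vartheta^2)TT'.$$
The inequality of arithmetic and geometric means, with $X+Y=2r$, now gives
$$2\vartheta r-T-T'\ge2\sqrt{(1-\vartheta^2)TT'}.$$
Letting $r\downarrow r_0$ and $\gamma\downarrow\sqrt\Gamma$ proves (2). ∎

### 4.3 Sufficiency in Theorem 1

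We use two independent hidden facts, as in the example, and disclose them gradually and in turn. Assume (2), and suppose first that $\Gamma$ is finite. Since $T>0$, we have $0<\theta<1$.

**One hidden fact.** Let $H\in\{-1,1\}$ have mean $\tau\in(0,1)$ under one distribution and mean $-\tau$ under another. Let a report $S$ equal $H$ with probability $(1+c)/2$ and $-H$ otherwise, with noise independent of $H$. Given $S=\sigma$, the two posterior means of $H$ are
$$\frac{\tau+c\sigma}{1+\tau c\sigma}\qquad\text{and}\qquad\frac{-\tau+c\sigma}{1-\tau c\sigma}.$$
The two posterior probabilities of $H=1$ therefore differ by
$$G_\tau(c)=\frac{\tau(1-c^2)}{1-\tau^2c^2},$$
*whatever the report says*. As $c$ goes from $0$ to $1$, this gap decreases continuously and strictly from $\tau$ to $0$.

**Parameters.** Put $\omega=\sqrt{(1-\theta^2)TT'}$ and
$$R=\frac{T+\omega}{\theta},\qquad R'=\frac{T'+\omega}{\theta},\qquad\tau=\frac TR,\qquad\tau'=\frac{T'}{R'}.$$
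If $n=1$, then $R'=0$; we put $\tau'=0$ and omit the second hidden fact below. By (2), we have $R+R'\le1-\delta_n$. For $n\ge2$, both $\tau$ and $\tau'$ lie in $(0,\theta)$, and
$$\frac{\tau+\tau'}{1+\tau\tau'}=\frac{\theta\,\big(2TT'+\omega(T+T')\big)}{(T+\omega)(T'+\omega)+\theta^2TT'}=\theta .\tag{10}$$
For $n=1$, the two ends of (10) also agree.

For $1\le j\le n$, define $c_j\in(0,1]$ by
$$R\,G_\tau(c_j)=T_j\quad(n-j\text{ even}),\qquad R'G_{\tau'}(c_j)=T'_j\quad(n-j\text{ odd}).$$
Within each parity class the $c_j$ increase strictly, and the last one equals $1$.

**The table.** Let $\Omega=\{-1,1\}^n$, with coordinates $S_1,\dots,S_n$. Write $H=S_n$ and $H'=S_{n-1}$.

Under $P_\pi$, let $H$ and $H'$ be independent with means $-\tau$ and $\tau'$. Under $P_{\pi'}$, let them be independent with means $\tau$ and $-\tau'$. Under both distributions, generate the other coordinates backwards: $S_j$ equals $S_{j+2}$ with probability $(1+c_j/c_{j+2})/2$ and equals $-S_{j+2}$ otherwise, using independent noise. Both distributions are strictly positive. Put
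$$v_{\pi'}=R\,\mathbf 1[H=1]+R'\,\mathbf 1[H'=1],\qquad v_\pi=v_{\pi'}+\delta_n .$$
These values lie in $[0,1]$. Remark 1 turns the table into a model.

The ratio $P_{\pi'}/P_\pi$ depends only on $(H,H')$. By (10), its maximum divided by its minimum is
$$\left(\frac{1+\tau}{1-\tau}\cdot\frac{1+\tau'}{1-\tau'}\right)^2=\left(\frac{1+\theta}{1-\theta}\right)^2=\Gamma .$$

Let $\mathcal F_k$ disclose $S_1,\dots,S_k$. The two parity classes form independent Markov chains. In each chain, $S_j$ agrees with the hidden fact with probability $(1+c_j)/2$, and earlier reports add no information about that fact once $S_j$ is known. Hence, on every cell of $\mathcal F_k$, the two facts contribute $-T_k$ and $T'_k$ to $D$. This includes the case where a chain has not yet reported, which corresponds to $c=0$. By (5),
$$D=\delta_n-T_k+T'_k=d_k,$$
as required.

**Infinite dependence.** Suppose that (2) holds with $\theta=1$. For $0<\varepsilon<1$, the margins $(1-\varepsilon)\delta_k$ satisfy (2) strictly, so they satisfy it for some finite $\Gamma$. The construction realizes them with a tree, choices, information sets and an inquiry that do not depend on $\varepsilon$.

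On this finite structure, the pairs $(\mu_\alpha,\mathbf{Value})$ form a compact set, because their defining conditions are closed. Each $EU(\pi\mid E)$ is a continuous function on this set. A limit point as $\varepsilon\downarrow0$ therefore realizes the margins $\delta_k$. This completes the proof of Theorem 1. ∎

**Remark 3.** The restriction to alternating inquiries in Theorem 1 cannot be dropped. In the example, take three options under which the two independent conditions have probabilities $(\frac34,\frac12)$, $(\frac14,\frac34)$ and $(\frac12,\frac14)$. Give the extra unit to the third option. The expected values at the three stages are
$$(5,4,4),\qquad 4c_1+(2,3,2),\qquad 4c_1+4c_2+(0,0,1).$$
All margins are again $1/9$, but the dependence is only $27$.

**Remark 4.** Read $v_\pi$ and $v_{\pi'}$ as the success probabilities of two treatments, and $S_1,\dots,S_n$ as covariates. Theorem 1 then determines the attainable risk differences in the $n$-factor Simpson's paradox of [5], under any bound on the odds ratio between treatment and covariate profile.

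## 5 Reversals in a Fixed Problem

So far the model was ours to choose. We now fix a table with two options and ask what can be achieved by writing a longer chart about the same underlying facts.

**Definition 4 (Tests).** A *test* has finitely many outcomes $\sigma$. Outcome $\sigma$ has probability $x^\sigma(m)$ at $m\in\Omega$, regardless of the option. *Running the test* replaces each $m$ by the copies $(m,\sigma)$ with $x^\sigma(m)>0$, where
$$P_\pi(m,\sigma)=P_\pi(m)\,x^\sigma(m),\qquad v_\pi(m,\sigma)=v_\pi(m)$$
for every option $\pi$. A table *admits* $n$ reversals if, after some test, some inquiry has $n$ foreseeable reversals.

Running a test changes neither the dependence nor the initial expected values.

**Theorem 3 (Two reversals imply arbitrarily many).** *If a table with two options and strictly positive probabilities admits two reversals, then it admits $n$ reversals for every $n$.*

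*Proof.* For $x\in\mathbb R^\Omega$, define the quadratic form
$$F(x)=\Big(\sum_m P_\pi(m) v_\pi(m) x(m)\Big)\Big(\sum_m P_{\pi'}(m)x(m)\Big)-\Big(\sum_m P_{\pi'}(m)v_{\pi'}(m)x(m)\Big)\Big(\sum_m P_\pi(m) x(m)\Big).$$
Write $F(x,y)$ for its symmetric bilinear form. Call a vector *high* if $F(x)>0$ and *low* if $F(x)<0$.

To a cell $E$ of a tested table, associate the vector $x_E(m)=\sum_{\sigma:(m,\sigma)\in E}x^\sigma(m)$. The advantage of $\pi$ over $\pi'$ at $E$ has the sign of $F(x_E)$. An inquiry with $n$ reversals thus yields a finite tree of nonnegative vectors of depth $n$ with three properties:

- the root is $\mathbf 1=(1,\dots,1)$;
- each internal node is the sum of its children;
- the levels are alternately high and low.

Conversely, every such tree yields an inquiry with $n$ reversals, by taking its leaves as the test.

Take such a tree of depth two, with $N$ leaves. Replace each leaf $x$ by $(1-\varepsilon)x+\varepsilon\mathbf 1/N$ and recompute the sums. For small $\varepsilon$ the signs persist, and all nodes lie in the open positive orthant $O$. In particular, some high vector of $O$ is a sum of low vectors of $O$, and some low vector of $O$ is a sum of high vectors of $O$. Put
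$$Z=\{z\in O:\ F(z)=0\text{ and }F(z,\cdot)\not\equiv0\}.$$
Let $C\subseteq O$ be the convex cone of nonempty finite sums of elements of $Z$.

*Step 1. If $x=\sum_i y_i$ with $y_i\in O$ and $F(x)F(y_i)<0$ for all $i$, then $x\in\operatorname{int}C$.*

The polynomial $s\mapsto F(y_i+sx)$ has leading and constant coefficients of opposite signs. It therefore has a simple root $s_i>0$. The vector $z_i=y_i+s_ix$ lies in $Z$, since simplicity means $F(z_i,x)\ne0$. As $\sum_i z_i=(1+\sum_i s_i)x$, we get $x\in C$. The hypothesis persists when the same small vector is added to $x$ and to $y_1$, so $x$ is an interior point.

In particular, $\mathbf 1\in\operatorname{int}C$.

*Step 2. For every $z\in Z$, the function $F(z,\cdot)$ takes both signs on $C$.*

Our assumptions are symmetric under $F\mapsto-F$, so it suffices to find $y\in C$ with $F(z,y)<0$.

Suppose first that some high vector $v\in\mathbb R^\Omega$ has $F(z,v)=0$. For small $\varepsilon>0$, both $z\pm\varepsilon v$ are high vectors of $O$. Choose $e$ with $F(z,e)<0$. For small $t>0$, the vector $y=z+te$ is low, and it is the sum of the two high vectors $\frac12(z\pm\varepsilon v+te)\in O$. By Step 1, $y\in C$. Moreover $F(z,y)=tF(z,e)<0$.

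Suppose instead that $F\le0$ on the kernel of $F(z,\cdot)$. Then every high vector $g$ has $F(z,g)\ne0$. Let $g,g'$ be high, with $F(z,g)>0$ and $F(z,g')>0$, and choose $t>0$ with $F(z,g-tg')=0$. From $F(g-tg')\le0$ we get
$$2tF(g,g')\ge F(g)+t^2F(g')>0.$$
Hence every sum of high vectors on which $F(z,\cdot)$ is positive is high. But some low vector is a sum of high vectors of $O$. So one of these summands, say $g$, has $F(z,g)<0$. Put
$$y=z+sg,\qquad s=-2F(z,g)/F(g)>0.$$
Then $y\in O$, $F(y)=0$ and $F(z,y)=sF(z,g)<0$. Thus $y\in Z\subseteq C$.

*Step 3. Every vector of $\operatorname{int}C$ is a finite sum of high vectors of $\operatorname{int}C$, and also a finite sum of low vectors of $\operatorname{int}C$.*

Let $z\in Z$. The interior of $C$ is dense in $C$, so Step 2 provides $y\in\operatorname{int}C$ with $F(z,y)>0$. For small $\varepsilon>0$, the vector $z+\varepsilon y$ is high and lies in $\operatorname{int}C$. Consequently, the closure of the convex cone generated by the high vectors of $\operatorname{int}C$ contains $Z$, and hence $C$. A convex subset of $\mathbb R^\Omega$ has the same interior as its closure, so this cone contains $\operatorname{int}C$. The argument for low vectors is the same.

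Starting at $\mathbf 1$ and applying Step 3 alternately produces a tree of any required depth. ∎

All three possibilities occur. A table with dependence $1$ admits no reversal, by Theorem 2. The four-moment table of Section 3.1 admits arbitrarily many.

The two-moment table constructed in Section 4.3 for $n=1$ admits exactly one. Indeed, a quadratic changes sign at most twice along a segment. So in the nonnegative quadrant, either the high vectors or the low vectors form a convex cone, and this rules out a tree of depth two.

## 6 Conclusion

A doxastic obligation can serve as an excuse only relative to a state of information. Our results measure how far it can be controlled by choosing that state in advance, using only true information. Any bound on the dependence greater than $1$ leaves room for arbitrarily many foreseeable reversals, and a fixed two-option table that admits two admits any number. What is limited is their total size. For obligations that alternate between two options, inequality (2) gives the exact limit.

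The results also bear on the conditional doxastic oughts proposed in [11]. If these are interpreted by conditioning expected utility on the information received, the same bounds apply to conditions that are settled at each moment. The primitive conditional probabilities of that framework have a precise role here. The largest common margin for $n$ reversals, $1/(2n+1)$, is attained with them, and it is never attained by beliefs that come from a strictly positive classical measure.

We have not determined the exact attainable margins when the dependence is finite and three or more options take turns. Remark 3 shows that the answer differs from (2), and the Corollary leaves a gap of a factor of at most four. We also do not know whether Theorem 3 extends to more than two options.
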